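# The Price of Shared Scales in Set Cover Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set cover prior models overlapped group sparsity by drawing a relevance for each group and passing it to the variables in that group. In the continuous versions of this prior the relevance is a scale, so a group shares a magnitude as well as a support. We ask what this sharing costs, and answer up to constants for the posterior mean in the normal means model. With $m$ groups of size at most $k$, and signals covered by $s$ groups and bounded by $B$, the minimax risk is $s(\log m+k)$. We show that the horseshoe set cover prior has worst-case risk $s(\log m+k\log\log B)$, however its global scale is tuned. When variances are tied to the group scales, the best sparse mixing distribution has risk $s(\log m+k\log^*B)$, where $\log^*$ is the iterated logarithm. Both factors saturate at $k$, and neither arises for disjoint groups. Finally, capping the group scales and moving the heavy tail to the variables gives a continuous prior that is both robust and rate optimal.

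## 1 Introduction

Continuous shrinkage priors are a standard tool for sparse estimation. The horseshoe [1] suppresses small observations while leaving large ones almost untouched. Its posterior mean attains the minimax rate over sparse vectors, however large their entries are [2].

Often the support is also known to be covered by a few groups from a given collection. If $s$ out of $m$ groups of size $k$ suffice, the natural target for the risk is the set cover complexity $s(k+\log m)$ [3]. The general theory of [4] gives this rate for priors that select a support explicitly. For continuous priors, the guarantees known to us concern disjoint groups [5–7]. Continuous priors for overlapped groups have been proposed [8–10], but we are not aware of sharp risk bounds for them.

The set cover prior (SCP) of Liu, Zhang and Caetano [8] is built around this complexity. In its spike and slab form, a variable may be relevant when one of its groups is. The authors extend the construction to the horseshoe by replacing group indicators with scales, and prove that the resulting shrinkage vanishes for large observations. However, a scale carries more information than an indicator. Does a prior that shares scales among overlapped groups still attain the set cover rate?

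We show that it comes close, but falls short by a factor that grows without bound with the signal size and the group size. Section 3 determines this factor for the horseshoe and for the best mixing distribution, and gives a modified prior that removes it. The upper bounds, proved in Section 4, need no assumption on the overlap. The matching lower bounds are proved in Section 5.

The mechanism is as follows. Opening a group at scale $T$ costs about $k\log T$ in log-likelihood. If the signals differ widely in size, the posterior covers the largest ones as cheaply as it can, with little regard for the rest. It then treats the next largest in the same way. Each round can leave about $sk$ new null variables unshrunk, so the risk counts the rounds.

It is known that one large coefficient can inflate a shared scale and remove the shrinkage from other coefficients [11]. The effect studied here needs overlap, because it concerns which cover is chosen. Our hard instance adapts the classical examples on which greedy set cover fails [12]. We also use Stein's identity [13] for Bayes mixtures, much as in [14], and comparisons of posterior mass in the spirit of [15].

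## 2 Preliminaries on Continuous Set Cover Priors

We observe $\mathbf y=\boldsymbol\beta+\boldsymbol\xi$ with $\boldsymbol\xi\sim\mathcal N(0,I_p)$, the model used in the analysis of [8]. The structure $\mathcal G$ consists of at most $m$ groups of size at most $k$ that cover $[p]$. Put $\lambda=k+\log m$. The letters $c$ and $C$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants.

We consider the priors

$$u_g\overset{iid}\sim\nu,\qquad v_i=\max_{g:i\in g}u_g,\qquad z_i=\gamma_iv_i,\qquad \beta_i\mid z_i\sim\mathcal N(0,z_i).\tag{1}$$

The local factors $\gamma_i$ are i.i.d. and independent of $\mathbf u$. Let $\eta$ be standard Cauchy and $\zeta$ standard normal. We call the prior *tied* if $\gamma_i=1$, *gamma* if $\gamma_i\sim\mathrm{Ga}(\frac12,1)$, and *Cauchy* if $\gamma_i\sim\eta^2$.

Two instances come from [8]. Both have a global scale $0<\tau\le1$.

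- The *tied horseshoe* has $u_g\sim\tau^2\eta^2$. It is Eq. (13) of [8] with the maximum.
- The *gamma horseshoe* has $u_g\sim\tau^2/\zeta^2$. It is Eq. (14) of [8] with the minimum of the gamma rates, our $u_g$ being the reciprocal of a rate.

Eq. (14) of [8] is primarily stated with the maximum of the rates. Proposition 1 shows that this choice has much larger risk.

Let $\hat{\boldsymbol\beta}$ be the posterior mean. Its worst-case risk is

$$R=\sup_{\mathcal G}\ \sup_{\boldsymbol\beta}\ \mathbb E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2^2,$$

where $\boldsymbol\beta$ is supported in a union of at most $s$ groups and $\|\boldsymbol\beta\|_\infty\le B$. We allow $16\le B\le\infty$. For lower bounds only, we assume

$$s\ge2,\qquad m\ge s^2k,\qquad B^2\ge\log m.\tag{2}$$

Under (2), disjoint groups already force every estimator to satisfy

$$R\ge cs\lambda.\tag{3}$$

The term $sk$ comes from estimating $sk$ bounded normal means. For the other term, take signals that are constant on groups. Estimating an $s$-sparse vector in $\mathbb R^m$ with entries at most $\sqrt{\log m}$ has minimax risk at least $cs\log(m/s)$ when $m\ge2s$ (see [16, 17]).

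Following Theorem 1 of [8], we call a prior *robust* if, for every structure and every $i$, $y_i-\hat\beta_i\to0$ as $y_i\to\infty$ with the other observations fixed.

## 3 Risk with Overlapped Groups

### 3.1 The Horseshoe

**Theorem 1.** *Under (2), both the tied and the gamma horseshoe satisfy*

$$\inf_{0<\tau\le1}R\ \asymp\ s\big(\log m+k\min\{k,\log\log B\}\big).$$

*The upper bound is attained by $\tau=e^{-4\lambda}$.*

This choice of $\tau$ uses neither $s$ nor $B$. For signals of size polynomial in $m$, the horseshoe SCP is therefore within a factor $O(\log\log m)$ of the set cover rate on every structure.

### 3.2 The Best Mixing Distribution

Let $\mathcal M$ be the class of distributions on $[0,\infty)$ with $\nu([0,1])\ge\frac14$. This is a weak form of favoring sparsity, and it places no condition on the tail. Let $\log^*B$ be the number of times the logarithm must be applied to $B$ to reach a value at most 1.

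**Theorem 2.** *Under (2), tied priors satisfy*

$$\inf_{\nu\in\mathcal M}R\ \asymp\ s\big(\log m+k\min\{k,\log^*B\}\big).$$

*The upper bound is attained by the tower distribution*

$$\nu=(1-e^{-3\lambda})\,\delta_0+e^{-3\lambda}\sum_{j\ge1}2^{-j}\delta_{T_j},\qquad T_1=36,\quad T_{j+1}=e^{\sqrt{T_j}}.$$

The lower bound allows $\nu$ to depend on $s,k,m$ and $B$. It uses groups of equal size, so letting $\nu$ depend on the group size does not help.

The loss is caused by overlap. If each group meets at most $\Delta$ groups, itself included, the minima in both upper bounds can be replaced by $\Delta$. In particular, the same priors attain $s\lambda$ on disjoint groups.

### 3.3 Robust Shrinkage

Define the *capped horseshoe* as the Cauchy prior with $u_g\sim\min\{1,\tau^2\eta^2\}$ and $\tau=e^{-4\lambda}$. Under it, $\mathbf z$ and $\boldsymbol\beta$ are absolutely continuous. It combines the groups through the scale parameter of a local horseshoe, an option left open in [8, Section 3.2], and adds a cap.

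**Theorem 3.** *Assume (2) and let $B=\infty$.*

*(a) Every robust tied or gamma prior with $\nu\in\mathcal M$ has $R\ge csk^2$.*

*(b) The capped horseshoe is robust and has $R\asymp s(k+\log m)$.*

An ordinary horseshoe that ignores the groups has risk $O(sk\log(mk))$ [2]. So when $k\gg\log m$, the priors in (a) have larger worst-case risk than one that uses no structure.

## 4 Analysis of the Upper Bounds

### 4.1 Shrinkage of a Single Variable

Write $\kappa_i=1/(1+z_i)$ and $\bar\kappa(x,v)=\mathbb E[\kappa_i\mid y_i=x,v_i=v]$. Define $\ell$, $\rho$ and $Q$ by

$$\ell(x,v)=\mathbb E_\gamma\Big[(1+\gamma v)^{-1/2}e^{-x^2/(2+2\gamma v)}\Big]=\rho(v)\,e^{-Q(x,v)},\qquad \rho(v)=\ell(0,v).$$

The function $\rho$ decreases from $\rho(0)=1$.

**Lemma 1.** *(a) $\bar\kappa$ is nonincreasing in $|x|$ and in $v$, and $Q(x,v)=\int_0^{|x|}t\,\bar\kappa(t,v)\,dt$. Hence $0\le Q\le x^2/2$, and for $v\le v'$ the difference $Q(x,v)-Q(x,v')$ is nonnegative and nondecreasing in $|x|$.*

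*(b) $\ell(x,v)\ge c(1+v)^{-1/2}e^{-x^2/(2+2v)}$ and $\rho(v)\le C(1+v)^{-1/4}$.*

*(c) For tied and gamma priors and $v\ge1$, $\ell(x,v)\le Ce^{-|x|/(4\sqrt v)}$.*

*(d) For gamma and Cauchy priors and $v\ge1$, $\ell(x,v)\ge cv^{-1/2}e^{-2|x|/\sqrt v}$. Moreover $M:=\sup_x|x|\bar\kappa(x,1)<\infty$.*

*Proof.* (a) Monotonicity is clear for tied priors, and $\bar\kappa(x,0)=1$ always. In the other cases, the conditional density of $z_i$ is proportional to $z^{-1/2}(1+z)^{-1/2}e^{-x^2/(2+2z)}$ times either $e^{-z/v}$ or $1/(v+z)$. It has a monotone likelihood ratio in $|x|$ and in $v$. The formula for $Q$ follows from $\partial_x\log\ell=-x\bar\kappa$.

(b) For the first bound, restrict the expectation to $1\le\gamma\le2$. For the second, use $(1+\gamma v)^{-1/2}\le\min\{1,(\gamma v)^{-1/4}\}$ and $\mathbb E\gamma^{-1/4}<\infty$.

(c) Let $a=|x|/\sqrt v$. We may assume $a\ge1$. Then $\ell\le\Pr(\gamma>a)+e^{-a/4}$, and $\Pr(\gamma>a)\le Ce^{-a/2}$.

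(d) With $a=|x|/\sqrt v$, restricting to $a+1\le\gamma\le a+2$ gives $\ell\ge cv^{-1/2}e^{-3a/2}/(a+3)$, which implies the first claim. For $x>0$, the event $\kappa_i\ge6/x$ contributes at most $e^{-3x}$ to $\ell(x,1)$. Hence $x\bar\kappa(x,1)\le6+Cxe^{-x}$. □

From now on $\mathbb E$ and $\Pr$ refer to drawing $\mathbf y$ from the true $\boldsymbol\beta$, and then the latent variables from the posterior. The posterior of $\mathbf u$ has density $L(\mathbf u)/Z$ with respect to its prior, where $L(\mathbf u)=\prod_i\ell(y_i,v_i)$ and $Z$ is the normalizer. Also $\hat\beta_i=(1-\hat\kappa_i)y_i$, with $\hat\kappa_i=\mathbb E[\bar\kappa(y_i,v_i)\mid\mathbf y]$.

**Lemma 2.** *If $\beta_i=0$ and $0<\epsilon\le1$, then $\mathbb E\hat\beta_i^2\le\Pr(v_i>\epsilon)+C\sqrt\epsilon$.*

*Proof.* Let $\omega=1-\hat\kappa_i$. Then $\partial\omega/\partial y_i=y_i\operatorname{Var}(\kappa_i\mid\mathbf y)$, and this variance is at most $\omega(1-\omega)$. Stein's identity gives

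$$\mathbb E[\xi_i^2\omega]\le\mathbb E\omega+\mathbb E[\xi_i^2\omega(1-\omega)],$$

that is, $\mathbb E\hat\beta_i^2\le\mathbb E\omega$. By Lemma 1(a), $\mathbb E\omega\le\Pr(v_i>\epsilon)+\mathbb E[1-\bar\kappa(\xi_i,\epsilon)]$. Since $e^{-x^2/2}\le\ell(x,\epsilon)/\rho(1)$, the last term is at most $\rho(1)^{-1}\mathbb E_\gamma[\gamma\epsilon/(1+\gamma\epsilon)]\le C\sqrt\epsilon$. □

### 4.2 Opening and Closing Groups

We use the following comparison repeatedly. Fix $\mathbf y$, a set $F$ of groups, and an event $\mathcal E$ on which $u_g\in E_g$ for all $g\in F$. Let $f\ge0$. Suppose $f(\mathbf u)L(\mathbf u)\le\Lambda L(\mathbf u')$ whenever $\mathbf u\in\mathcal E$ and $\mathbf u'$ is obtained by moving each $u_g$, $g\in F$, to any point of a set $I_g$. Averaging over the new values and integrating over $\mathbf u$ gives

$$\mathbb E[f\,\mathbb I(\mathcal E)\mid\mathbf y]\le\Lambda\prod_{g\in F}\frac{\nu(E_g)}{\nu(I_g)}.\tag{4}$$

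For $T\ge1$, define the cost of opening a group at scale $T$, and the resulting gain at variable $i$, by

$$\psi(T)=k\log(2T)+\log\frac{2}{\nu([T,2T])},\qquad D_i(T)=Q(y_i,v_i)-Q(y_i,v_i\vee T)\ge0.$$

**Lemma 3.** *For every group $g$, $\ \mathbb E\sum_{i\in g}D_i(T)\le C\psi(T)$.*

*Proof.* The sum vanishes when $u_g>T$. Otherwise move $u_g$ into $[T,2T]$. For $i\in g$ the new scales satisfy $v_i\vee T\le v_i'\le v_i\vee2T$, so

$$L(\mathbf u')\ge L(\mathbf u)\,\rho(2T)^k\exp\sum_{i\in g}D_i(T).$$

By (4), the posterior mean of the exponential is at most $1+\rho(2T)^{-k}/\nu([T,2T])$. Apply Jensen's inequality and Lemma 1(b). □

For the rest of this section, let $\epsilon=e^{-2\lambda}$ and assume

$$\nu((\epsilon,\infty))\le e^{-3\lambda}.\tag{5}$$

Fix a family $\mathcal S$ of at most $s$ groups whose union $S$ contains the support of $\boldsymbol\beta$. Let $N(a,b)$ count the variables $i\notin S$ with $v_i>\epsilon$ and $a\le v_i\le b$. The next lemma treats one range of scales at a time, leaving the groups at higher scales as they are.

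**Lemma 4.** *Let $a\ge0$ and $T\ge1$. Suppose that either $T^*=T$, or $T^*=\infty$ and $T\ge B^2$. Then*

$$\mathbb EN(a,T^*)\le\frac{Csk\,\psi(T)}{\lambda+k\log(1+a)}.\tag{6}$$

*In addition, $\mathbb EN(0,\infty)\le2sk\min\{k,\Delta\}$.*

*Proof.* Put

$$F=\{g\notin\mathcal S:\epsilon<u_g\le T^*\},\qquad F'=\{g\in\mathcal S:u_g\le T^*\}.$$

Move the scales of $F$ into $[0,\epsilon]$ and those of $F'$ into $[T,2T]$. We bound each ratio $\ell(y_i,v_i)/\ell(y_i,v_i')$.

First let $i\notin S$. Then $v_i'=v_i$ unless $\epsilon<v_i\le T^*$. In that case $i$ lies in a group of $F$ and $v_i'\le\epsilon$, so the ratio is at most $e^{\xi_i^2/2}\rho(v_i)/\rho(v_i')\le e^{\xi_i^2/2}$. If also $v_i\ge a$, it is at most $e^{\xi_i^2/2-h}$, where $h=\log[\rho(1)/\rho(a\vee1)]$.

Now let $i\in S$. If $T^*=T$, then $v_i\le v_i'\le v_i\vee2T$, and the ratio is at most $1/\rho(2T)\le C\sqrt T$. If $T^*=\infty$, then $v_i'\in[T,2T]$, and the ratio is at most $C\sqrt T\,e^{y_i^2/(2T)}$. In either case, the product $\Gamma(\mathbf y)$ of these bounds over $S$ satisfies $\mathbb E\log\Gamma\le Csk\log(2T)$.

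Apply (4) to each possible pair $(F,F')$ and sum. Using (5),

$$\mathbb E\big[e^{hN(a,T^*)+\lambda|F|}\,\big|\,\mathbf y\big]\le\Gamma\,\Big(\frac2{\nu([T,2T])}\Big)^{s}\prod_g(1+X_g),\qquad X_g=2e^{-2\lambda+\|\boldsymbol\xi_g\|^2/2}.$$

We have $\log(1+X_g)\le\sqrt{X_g}$ and

$$\sum_g\mathbb E\sqrt{X_g}\le\sqrt2\,me^{-\lambda}2^{k/2}\le1.\tag{7}$$

Jensen's inequality now gives $\mathbb E[hN(a,T^*)+\lambda|F|]\le Cs\psi(T)$. This implies (6), because $N(a,T^*)\le k|F|$, $\lambda\ge k$, and $h\ge\max\{0,\frac14\log(1+a)-C\}$.

For the last claim, select for each $i\in S$ one group attaining $v_i$, breaking ties by a fixed rule. At most $s\min\{k,\Delta\}$ groups are selected. If $g$ is not selected and $u_g>\epsilon$, moving $u_g$ into $[0,\epsilon]$ changes no scale in $S$. Hence $L(\mathbf u)\le e^{\|\boldsymbol\xi_g\|^2/2}L(\mathbf u')$, and by (4) this event has posterior probability at most $\min\{1,X_g\}\le\sqrt{X_g}$. By (7), the expected number of such groups is at most 1. Each group has at most $k$ variables, which proves the claim. □

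### 4.3 Summing over Scales

*Proof of the upper bounds in Theorems 1 and 2.* Let $b_i=|y_i|\bar\kappa(y_i,v_i)$. Since $p\sqrt\epsilon\le mke^{-\lambda}\le1$, Lemma 2 and Jensen's inequality give

$$\mathbb E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2^2\le2sk+2\sum_{i\in S}\mathbb Eb_i^2+\mathbb EN(0,\infty)+C.\tag{8}$$

For either horseshoe and any $\tau\le1$,

$$\nu((t,\infty))\le\tau/\sqrt t\quad(t>0),\qquad\nu([T,2T])\ge c\tau/\sqrt T\quad(T\ge1).\tag{9}$$

So (5) holds when $\tau=e^{-4\lambda}$. It also holds for the tower distribution.

For the horseshoes, set $T_1=36$, $T_{j+1}=T_j^2$, and $a_j=T_{j-1}$ for $j\ge2$. For the tower distribution, use its own $T_j$ and set $a_j=T_j$ for $j\ge2$. In all cases let $a_1=0$. The intervals $[a_j,T_j]$ cover the support of $\nu$, and

$$\psi(T_j)\le C(\lambda+k\log T_j)\le C(\lambda+k\log(1+a_j)).$$

*Null variables.* For finite $B$, let $n$ be the first index with $T_n\ge B^2$. By (6),

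$$\mathbb EN(0,\infty)\le\sum_{j\le n}\mathbb EN(a_j,T_j)+\mathbb EN(T_n,\infty)\le Cskn.$$

For the horseshoes, $n\le C\log\log B$. For the tower, $x_j=\sqrt{T_j}/4$ satisfies $x_1=3/2$ and $x_{j+1}=e^{2x_j}/4\ge e^{x_j}$, so $n\le1+\log^*B$. The last claim of Lemma 4 lets us replace $n$ by $\min\{k,\Delta\}$, also when $B=\infty$.

*Signal variables, tied priors.* Here $Q(y_i,v_i)=y_i^2\kappa_i/2$ and $1+T_{j+1}\ge2(1+T_j)$. If $v_i\in[a_j,T_j]$, then $D_i(T_{j+1})\ge y_i^2\kappa_i/4\ge(1+a_j)b_i^2/4$. Applying Lemma 3 to the groups of $\mathcal S$ gives

$$\sum_{i\in S}\mathbb Eb_i^2\le Cs\sum_{j\ge1}\frac{\lambda+k\log T_{j+1}}{1+a_j}\le Cs\lambda.$$

The last step uses that, for $j\ge2$, $\log T_{j+1}$ equals $4\log a_j$ for the horseshoe and $\sqrt{a_j}$ for the tower.

*Signal variables, gamma and Cauchy priors.* If $b_i>2M$, then $v_i<1$. Writing $\bar\kappa=\bar\kappa(y_i,v_i)$, Lemma 1(a) gives

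$$D_i(1)\ge\int_0^{|y_i|}(t\bar\kappa-M)_+\,dt=\frac{(b_i-M)^2}{2\bar\kappa}\ge\frac{b_i^2}8.$$

Thus $b_i^2\le4M^2+8D_i(1)$ always, and by Lemma 3,

$$\sum_{i\in S}\mathbb Eb_i^2\le Cs\psi(1).\tag{10}$$

For the gamma horseshoe, $\psi(1)\le C\lambda$ by (9). Substituting these bounds into (8) completes the proof. □

*Proof of Theorem 3(b).* The capped horseshoe satisfies (5), and $\nu(\{1\})\ge\tau/2$ gives $\psi(1)\le C\lambda$. Since $N(0,\infty)=N(0,1)$, the bounds (6), (8) and (10) yield $R\le Cs\lambda$. The reverse inequality is (3).

For robustness, let $\mu$ be the law of $v_i\in(0,1]$ given the observations other than $y_i$. Under the same conditioning, $z_i$ has density

$$f(z)=\int\frac{\sqrt v}{\pi\sqrt z\,(v+z)}\,\mu(dv).$$

For $z\ge1$ this lies between $c_\mu z^{-3/2}$ and $z^{-3/2}$, with $c_\mu>0$. At $y_i=x$,

$$y_i-\hat\beta_i=\frac{x\int(1+z)^{-3/2}e^{-x^2/(2+2z)}f(z)\,dz}{\int(1+z)^{-1/2}e^{-x^2/(2+2z)}f(z)\,dz}.$$

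The numerator is at most $xe^{-x^2/4}+x\int_1^\infty z^{-3}e^{-x^2/(4z)}dz=O(x^{-3})$. Restricting to $x^2\le z\le2x^2$ shows that the denominator is at least a positive multiple of $x^{-2}$. So the ratio tends to zero. □

## 5 Analysis of the Lower Bounds

By (3), we may assume that $k\ge4$ and that $B$ exceeds a large absolute constant, and we need only establish the terms involving $k$. Since $R$ is nondecreasing in $B$, we may take $B$ finite in Theorems 1 and 2.

### 5.1 The Ladder

Fix an integer $1\le J\le k/4$ and let $q=\lfloor k/(4J)\rfloor\ge k/(8J)$. Take the following disjoint sets:

- $A_j$ and $A_j'$ of size $q$, for $j\le J$;
- $W_j$ of size $k-(J+2)q\ge k/4$, for $j\le J$;
- $U$ and $U'$ of size $k-Jq$, and $K$ of size $Jq$.

The *ladder* has two rails and $J$ rungs, all of size $k$:

$$G=U\cup\bigcup_jA_j,\qquad G'=U'\cup\bigcup_jA_j',\qquad H_j=A_j\cup A_j'\cup W_j\cup K.$$

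Let $\boldsymbol\beta$ equal $t_j>0$ on $A_j\cup A_j'$ and zero elsewhere. The two rails cover its support, yet we will show that the posterior opens every rung.

The posterior factorizes over disjoint ladders, and by (2) there is room for $\lfloor s/2\rfloor$ of them. A risk of $ckJ$ on one ladder therefore gives $R\ge cskJ$.

Given numbers $\theta_j\ge0$, put $I_j=[\theta_j,2\theta_j+1]$ and

$$\phi_j=\frac1k\log\frac1{\nu(I_j)}+\log(1+\theta_j)+\frac{t_j^2}{1+\theta_j}.$$

**Lemma 5.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose $\nu\in\mathcal M$, and that there are numbers $V_j$ such that for all $j\le J$,*

$$\log V_j\ge C_0\Big(J+\sum_{l<j}\phi_l\Big),\tag{11}$$

$$\Pr(v_i<V_j)\le\frac1{50J}\qquad(i\in A_j\cup A_j').\tag{12}$$

*Then the risk on the ladder is at least $ckJ$.*

*Proof.* Write $r=u_G$, $r'=u_{G'}$ and $w_j=u_{H_j}$. Consider the event

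$$\mathcal E_j=\{r\ge r',\ \ w_j<r,\ \ w_l\ge r\text{ for all }l>j,\ \ w_j\vee r'\ge V_j\}.$$

On it, $r\ge V_j$. Form $\mathbf u'$ by keeping $w_l$ for $l>j$, giving rung $j$ the value $r$, moving each rung $l<j$ into $I_l$, and moving both rails into $[0,1]$. By (11), these intervals lie in $[0,V_j]$. Let $H=H_j\cup\dots\cup H_J$. The new scales $v_i'$ on $H$ depend only on $(r,w_{j+1},\dots,w_J)$.

We first compare the factors $\rho$.

- On $H_l\setminus K$ with $l>j$, the scales are unchanged. If $j<J$, then $v_i\ge v_i'$ on $K$.
- The remaining variables of $H$ have $v_i'=r$. They number $k-Jq$ if $j<J$, and $k$ if $j=J$. The set $G\setminus\bigcup_{l>j}A_l$ has at least as many variables, all with $v_i\ge r$.
- At least $k/4$ further variables, in $U'$ or in $W_j$, have $v_i\ge V_j$.

These comparisons use disjoint sets of old scales. Hence $\prod_i\rho(v_i)\le\rho(V_j)^{k/4}\prod_{i\in H}\rho(v_i')$.

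Every signal variable in $H$ has $v_i\le v_i'$, so $Q(y_i,v_i)\ge Q(y_i,v_i')$. Every null variable has $Q(y_i,v_i')\le\xi_i^2/2$. Therefore

$$L(\mathbf u)\le\rho(V_j)^{k/4}e^{\|\boldsymbol\xi\|^2/2}\prod_{i\in H}\ell(y_i,v_i').$$

Outside $H$, we have $v_i'\in[0,1]$ on $U\cup U'$, and $v_i'\in I_l$ on $H_l\setminus K$ for $l<j$. By Lemma 1(b),

$$-\sum_{i\notin H}\log\ell(y_i,v_i')\le CJk+\|\boldsymbol\xi\|^2+k\sum_{l<j}\Big(\log(1+\theta_l)+\frac{t_l^2}{1+\theta_l}\Big).$$

Now average over the new values and integrate over $\mathcal E_j$, as in (4). Transferring $r$ to rung $j$ preserves the prior measure, since both coordinates have law $\nu$. Using $\nu([0,1])\ge\frac14$ and $\rho(V_j)\le CV_j^{-1/4}$, we obtain

$$\Pr(\mathcal E_j\mid\mathbf y)\le\exp\Big(-\frac k{16}\log V_j+CJk+2\|\boldsymbol\xi\|^2+k\sum_{l<j}\phi_l\Big).$$

The ladder has at most $3Jk$ variables, so $\|\boldsymbol\xi\|^2\le150Jk$ with probability at least $0.98$. On that event the bound is at most $e^{-10J}$, provided $C_0$ is large enough. The same holds for the mirror event with the rails exchanged.

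The scale $v_i$ is constant on each of the $2J$ signal blocks. So by (12), with probability at least $0.9$, none of these $2J$ events occurs and $w_j\vee\min\{r,r'\}\ge V_j$ for all $j$. In that case $w_l\ge V_l$ for every $l$. Otherwise there would be a largest $j$ with $w_j<r\vee r'$, and $\mathcal E_j$ or its mirror would occur.

Hence, for each $j$, $\Pr(w_j\ge1\mid\mathbf y)\ge\frac12$ with probability at least $0.8$. For $i\in W_j$, Lemma 1(a) gives

$$|\hat\beta_i|\ge|\xi_i|\,(1-\bar\kappa(0,1))\Pr(w_j\ge1\mid\mathbf y).$$

Since $\Pr(|\xi_i|\ge\frac12)>0.6$, it follows that $\mathbb E\hat\beta_i^2\ge c$. There are at least $kJ/4$ such variables. □

Condition (12) can be checked with Lemma 3, applied to a rail. Let $T\ge V_j$ and $i\in A_j\cup A_j'$. If $v_i<V_j$ and $|y_i|\ge t_j/2$, then Lemma 1(a) gives

$$D_i(T)\ge\delta:=\log\frac{\ell(t_j/2,T)}{\ell(t_j/2,V_j)}.$$

The $q$ variables of a block are exchangeable. So whenever $\delta>0$,

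$$\Pr(v_i<V_j)\le\frac4{t_j^2}+\frac{C\psi(T)}{q\,\delta}.\tag{13}$$

### 5.2 Choosing the Magnitudes

*Proof of the lower bound in Theorem 2.* Take

$$J=\big\lfloor\min\{k/4,\ \tfrac13\log^*B\}\big\rfloor,\qquad t_J=B,\qquad t_{j-1}=\log\log t_j,$$

with $V_j=\sqrt{t_j}$ and $\theta_j=0$. Then $\log^*t_1\ge\frac13\log^*B$, so $(\log t_1)/J\to\infty$ as $B\to\infty$, uniformly in $k$. Also $\phi_l\le2+t_l^2$, and $\log V_j=\frac12e^{t_{j-1}}$ for $j\ge2$. Thus (11) holds for large $B$.

If the risk on the ladder exceeds $kJ$, we are done. Otherwise, by exchangeability, each signal variable has risk at most $kJ/q\le8J^2$. The identity $t_j\hat\kappa_i=\beta_i-\hat\beta_i+(1-\hat\kappa_i)\xi_i$ then gives $\mathbb E\hat\kappa_i\le4J/t_j$. Because the prior is tied,

$$\Pr(v_i<V_j)\le(1+V_j)\,\mathbb E\hat\kappa_i\le8J/\sqrt{t_j}.$$

This proves (12) for large $B$, and Lemma 5 applies. □

*Proof of the lower bound in Theorem 1.* Both horseshoes have $\nu\in\mathcal M$. Suppose first that $\log(1/\tau)\le k\sqrt{\log B}$. With $C_1=20C_0$, take

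$$J=\Big\lfloor\min\Big\{\frac k4,\ \frac{\log\log B}{2\log C_1}\Big\}\Big\rfloor,\qquad\log t_j=C_1^{\,j}\sqrt{\log B}\quad(0\le j\le J),$$

and set $V_j=\sqrt{t_j}$ and $\theta_j=t_j^2$. Then $t_J\le B$. For large $B$ we have $J\le\log t_0$, and (9) gives $\phi_l\le5\log t_l$. Hence $J+\sum_{l<j}\phi_l\le10\log t_{j-1}$, which proves (11).

Apply (13) with $T=t_j^2$. Here $\psi(T)\le Ck\log t_j$, and Lemma 1(b,c) gives $\delta\ge ct_j^{3/4}$. So $\Pr(v_i<V_j)\le CJt_j^{-3/4}\log t_j$. This proves (12) for large $B$, and Lemma 5 applies.

Now suppose that $\log(1/\tau)>k\sqrt{\log B}$. Take $s$ disjoint groups of size $k$, with all entries equal to $t$, where $t^2=\frac14\sqrt{\log B}$. Consider one of these groups. Its normalizer satisfies $Z\ge\frac14\rho(1)^ke^{-\|\mathbf y\|^2/2}$. The likelihood given $\mathbf z$, in the same normalization, is at most 1, and the prior mean of $1-\kappa_i$ is at most $\tau$. Thus $1-\hat\kappa_i\le\tau/Z$.

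With probability at least $\frac12$ we have $\|\boldsymbol\xi\|^2\le2k$. Then, for large $B$,

$$1-\hat\kappa_i\le\exp\big(Ck-\tfrac34k\sqrt{\log B}\big)\le\tfrac14,$$

and so $\|\hat{\boldsymbol\beta}\|\le\|\mathbf y\|/4\le\|\boldsymbol\beta\|/2$. The total risk is at least $skt^2/8\ge csk\log\log B$. □

*Proof of Theorem 3(a).* For tied priors this follows from Theorem 2. Consider a robust gamma prior. If $\nu$ were supported in $[0,V]$ for some $V\ge1$, the shrinkage at $y_i=x>0$ would be at least $x\bar\kappa(x,V)$. Its integral $Q(x,V)$ grows at least linearly by Lemma 1(c), so the shrinkage could not tend to zero. Hence $\nu$ has unbounded support.

Take $J=\lfloor k/4\rfloor$ and $\theta_j=0$. Given $t_1,\dots,t_{j-1}$, choose $V_j$ to satisfy (11), and then $T\ge100V_j$ with $\nu([T,2T])>0$. By Lemma 1(c,d), $\delta\to\infty$ in (13) as $t_j\to\infty$. We can therefore choose $t_j$ to satisfy (12). Lemma 5 gives $R\ge csk^2$. □

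### 5.3 Taking the Maximum of the Rates

Using the maximum in Eq. (14) of [8] amounts to setting $v_i=\min_{g:i\in g}u_g$ in the gamma horseshoe. One large variable then opens every group that contains it.

**Proposition 1.** *For this prior, any $\tau>0$ and $B=\infty$, we have $R\ge cm(k-1)$, even for signals with a single nonzero entry.*

*Proof.* Let $m$ groups of size $k$ share variable 1 and be otherwise disjoint. Fix the other observations and let $y_1=x\to\infty$. By Lemma 1(a,c), the event $v_1\le1$ contributes $O(e^{-x/4})$ to $Z$. By Lemma 1(d), the event that all $u_g\in[100,200]$ contributes at least a positive multiple of $e^{-x/5}$. So the posterior probability that all $u_g>1$ tends to 1. It follows that $\liminf|\hat\beta_i|\ge(1-\bar\kappa(0,1))|y_i|$ for every $i\ne1$. Take $\boldsymbol\beta=t\mathbf e_1$, let $t\to\infty$, and apply Fatou's lemma. □

## 6 Conclusion and Discussion

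We determined the worst-case risk of continuous set cover priors over all group structures. Sharing scales inflates the dimension term of the set cover rate by $\log\log B$ for the horseshoe, and by $\log^*B$ for the best tied prior, in both cases up to a ceiling of $k$. The capped horseshoe keeps robust shrinkage and incurs no inflation.

Our results concern the posterior mean under the identity design, with independent and identically distributed group scales. It remains open how they change for the spread of the posterior, for general designs, and under a hyperprior on $\tau$. Priors that add or multiply group scales [9, 10] raise the same question.
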